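\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\DeclareMathOperator{\IF}{IF}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}[1]{\mathds 1_{\{#1\}}}
\newcommand{\hmu}{\widehat\mu}

\title{Minimax Regret of Distribution-Matching Bandits\\ via Proximal Influence-Function Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
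\maketitle

\begin{abstract}
We consider stochastic bandits with $K$ arms in which a mixed action is charged the squared distance from its reward law to a prescribed target. The distance is either the Wasserstein distance on an interval, for a target with density bounded below, or a maximum mean discrepancy. We ask what learning costs when the target is reachable, that is, equal to an unknown mixture of the arms. The minimax expected regret over $T$ rounds has order $\min\{T,K+\log T\}$. The two terms add, although the worst-case loss in each single round $t\geqslant K$ is at least of order $K/t$, and although no bound holding with probability $1-1/T$ can improve on $\min\{T,K\log T\}$.

More generally, if some mixture is within squared distance $\delta$ of the target, the minimax regret has order $\min\{T,\sqrt{\delta KT}+K+\log T\}$. One algorithm attains this rate without knowing $T$ or $\delta$. The arms may be arbitrary, and the optimal weights may be non-unique or lie on the boundary of the simplex.
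\end{abstract}

\section{Introduction}

A learner with access to several random sources may want to combine them so that its output follows a given distribution. If the laws of the sources are unknown, the right proportions must be learned from the output itself. This is a bandit problem whose objective depends on the whole reward distribution, and whose solution is in general a mixture of arms; see \citet{cassel}. It arises, for example, when generative models are mixed to imitate a reference data set \citep{rezaei}.

\citet{cc} treat such problems as the maximization of a concave utility $\mathfrak U(P^w)$, where $P^w$ is the mixture of the arm laws with weights $w$. One of their two main examples is the Wasserstein utility $\mathfrak U(P)=-W_2^2(P,Q)$. They run entropic mirror ascent with a plug-in estimate of the influence function. When the target and all arms have densities bounded below, they obtain regret of order $\sqrt T$ against the best point of a truncated simplex.

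This example has a feature that their analysis does not use: the influence function vanishes identically at the target. If $Q$ is a mixture of the arms, then the noise in the gradient estimates disappears along with the gradient as the learner approaches the optimum. What, then, is the cost of learning to match a reachable target?

A natural guess is $K\log T$. In any fixed round $t\geqslant K$, every policy loses at least order $K/t$ on some reachable instance. Moreover, for every policy there is a reachable instance on which the regret is at least of order $\min\{T,K\log T\}$ with probability at least $1/T$. We prove both facts in Proposition~\ref{prop:obstacles}. Nevertheless, the guess is wrong. Over instances in which some mixture has loss at most $\delta$, we show that the minimax expected regret has order
\begin{equation}\label{eq:rate}
\min\big\{T,\ \sqrt{\delta KT}+K+\log T\big\}.
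\end{equation}
For $\delta=0$, the search among the arms is thus paid for only once, and the coefficient of $\log T$ depends neither on the arms nor on their number. The upper bound holds for all smooth convex losses of a bounded Hilbert-valued mean that are minimized at the target. These include the Wasserstein loss, with no condition on the arms, and the squared maximum mean discrepancy in any dimension.

The difficulty is that the influence function is unknown and changes with the weights. A sample of size $n$ from one mixture estimates that mixture with squared error $1/n$, but for other mixtures the error can be $K/n$ or worse. Paying the larger error each time the horizon doubles would cost $K\log T$. We show that the error stays of order $1/n$ uniformly over a ball of radius about $K^{-1/2}$ for the Bregman divergence of the Tsallis entropy. Our algorithm chooses its batch lengths so that its proximal steps stay in such balls. A step that is limited by the ball is charged to the loss observed in its batch, and any other step doubles the batch length. This accounting separates $K$ from $\log T$.

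Bandits with a concave function of an average vector outcome were introduced by \citet{agrawal}, who obtain average regret $\sqrt{K/T}$ up to logarithmic and dimension factors. \citet{rezaei} prove the rate $\sqrt{K\log T/T}$ for quadratic kernel scores, and \citet{nia} prove cumulative regret $\widetilde O(\sqrt T)$ for a greedy rule under conditions that force interior weights. Mixtures for distortion risk measures are studied by \citet{tatli}. The closest fast rates are those of \citet{berthet}, for the final sampling proportions. They obtain $\log^2T/T$ for a loss that is strongly convex in the weights and has an interior minimizer, and $\log T/T$ for a minimizer at a vertex with positive gradient gaps. Their constants diverge as the curvature, the distance to the boundary or the gaps vanish; none of these quantities enters \eqref{eq:rate}. For mean rewards, the information ratio of \citet{russo} bounds a Bayesian sum of squared per-round regrets by $O(K\log K)$, but there the gradient does not depend on the weights. \citet{pedramfar} obtain logarithmic regret for the different task of matching a Gibbs distribution on the actions.

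Several of our tools are standard. The use of smoothness to get faster rates at small loss follows \citet{srebro}; see \citet{asi} for proximal methods in that regime. The Tsallis entropy was brought to bandits by \citet{audibert}; see also \citet{zimmert}. Predicting a step and then correcting it is the mechanism of mirror-prox and optimistic mirror descent \citep{nemirovski,rakhlin}. The lower bounds adapt the construction of \citet{auer} and apply the van Trees inequality.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:geometry} and~\ref{sec:estimation} contain the deterministic and statistical estimates on which the algorithm of Section~\ref{sec:algorithm} rests. Section~\ref{sec:regret} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:applications} treats the Wasserstein and kernel utilities, and Section~\ref{sec:conclusion} lists open questions.

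\subsection{Notation}

Throughout, $K\geqslant2$. The probability simplex in $\mathbb R^K$ is $\Delta$, its relative interior is $\mathring\Delta$, and $\mathbf 1=(1,\dots,1)$. A law on $\mathbb R$ and its distribution function share a symbol, and $P^{-1}$ is the quantile function. Random variables are mostly set in sans serif, apart from the working variables of the algorithm. We write $\|\mathsf X\|_{L^2}=(\E\mathsf X^2)^{1/2}$, and $[x]=\max\{-1/4,\min\{x,1/4\}\}$ for clipping. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{Distribution-matching bandits}\label{sec:model}

\subsection{Sampling model and regret}

An instance is a list $P^1,\dots,P^K$ of laws on a measurable space $\mathcal R$. In round $t$ a policy selects weights $\mathsf w_t\in\Delta$ as a measurable function of the earlier actions and rewards. It then draws $\mathsf A_t\sim\mathsf w_t$ and observes a fresh reward $\mathsf R_t\sim P^{\mathsf A_t}$. Given the past, this reward has law $P^{\mathsf w_t}$, where $P^w=\sum_kw_kP^k$. For a known utility $\mathfrak U$, put
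\[
U(w)=\mathfrak U(P^w),\qquad U^\star=\max_{w\in\Delta}U(w),\qquad
\Reg(T)=\sum_{t=1}^T\big(U^\star-U(\mathsf w_t)\big).
\]
This is the regret of \citet{cc}, except that the comparator ranges over the whole simplex.

\subsection{Smooth matching utilities}

\begin{assumption}\label{ass:smooth}
There are a separable real Hilbert space $\mathcal H$, a measurable map $\varphi:\mathcal R\to\mathcal H$ with $\|\varphi(r)\|\leqslant1$ for all $r$, and a convex function $f:\mathcal H\to[0,\infty)$ with $1$-Lipschitz gradient and $f(0)=0$, such that
\[
\mathfrak U(P)=-f\big(\E_P[\varphi(\mathsf R)]\big).
\]
\end{assumption}

The unit bounds only fix the scale of the utility. For Wasserstein matching, $\E_P[\varphi]$ will be the difference of the distribution functions of $P$ and $Q$. For kernel matching it will be half the difference of their mean embeddings. Details are in Section~\ref{sec:applications}.

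Write $\mu_k=\E_{P^k}[\varphi]$ and $\mu(w)=\sum_kw_k\mu_k$, and fix a maximizer $w^\star$ of $U$. The \emph{mismatch} of the instance is
\[
\delta^\star=f(\mu(w^\star))=-U^\star.
\]
We call the instance \emph{reachable} if $\delta^\star=0$. The influence function of $\mathfrak U$ at a mixture is
\begin{equation}\label{eq:IF}
\IF[P^w](r)=-\big\langle\nabla f(\mu(w)),\,\varphi(r)-\mu(w)\big\rangle .
\end{equation}
The following standard inequalities show that it is small wherever the loss is small, and that evaluating it at a wrong point costs only the square of the error; compare \citet{srebro} and \citet{devolder}.

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:smooth}, for all $x,x',y\in\mathcal H$,
\begin{gather}
f(x)\leqslant f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2,\label{eq:descent}\\
\tfrac12\|\nabla f(y)\|^2\leqslant f(y)\leqslant\tfrac12\|y\|^2,\label{eq:self}\\
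f(x)-f(x')\leqslant\langle\nabla f(y),x-x'\rangle+\tfrac12\|x-y\|^2.\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
Integrating the gradient along a segment gives \eqref{eq:descent}. For \eqref{eq:self}, apply \eqref{eq:descent} at $x=y-\nabla f(y)$ and use $f\geqslant0$; then apply it around the minimizer $0$. For \eqref{eq:shift}, subtract $f(x')\geqslant f(y)+\langle\nabla f(y),x'-y\rangle$ from \eqref{eq:descent}.
\end{proof}

\section{Square-root geometry on the simplex}\label{sec:geometry}

For scalars $v\geqslant0$ and $z>0$, let
\[
g(v,z)=z\Big(\sqrt v-\frac1z\Big)^2=\frac1z+vz-2\sqrt v .
\]
For $v\in\Delta$ and $z\in(0,\infty)^K$, let $D(v,z)=\sum_kg(v_k,z_k)$. This is the Bregman divergence of $-2\sum_k\sqrt{v_k}$ between $v$ and the point $(z_k^{-2})_k$, which need not belong to $\Delta$. From the second expression for $g$,
\begin{equation}\label{eq:three}
D(w,z')-D(w,z)=D(v,z')-D(v,z)+\langle w-v,z'-z\rangle .
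\end{equation}

The algorithm will move the dual variable $z_k$ halfway toward $v_k^{-1/2}$ and then apply a clipped correction. The half step gives a contraction that absorbs the correction.

\begin{lemma}\label{lem:half}
Let $v,z>0$ and $\xi\in\mathbb R$. Set $\bar z=(z+v^{-1/2})/2$ and $z'=\bar z(1+[\xi])$. Then
\begin{gather}
z'\geqslant\tfrac38v^{-1/2},\qquad |[\xi]-\xi|\leqslant\xi^2,\qquad v\bar z\leqslant2/\bar z+g(v,z),\label{eq:elementary}\\
g(v,z')\leqslant\tfrac34g(v,z)+8\xi^2/\bar z.\label{eq:contract}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality is immediate, and the second follows from $|\xi|-1/4\leqslant\xi^2$. The function $g(v,\cdot)$ is convex and vanishes at $v^{-1/2}$, so $g(v,\bar z)\leqslant g(v,z)/2$. Multiplying $v\leqslant2/\bar z^2+2(\sqrt v-1/\bar z)^2$ by $\bar z$ gives the third inequality.

For \eqref{eq:contract}, note that $1-z'\sqrt v=(1+[\xi])(1-\bar z\sqrt v)-[\xi]$. Since $(x+y)^2\leqslant\frac65x^2+6y^2$,
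\[
g(v,z')=\frac{(1-z'\sqrt v)^2}{z'}
\leqslant\frac65(1+[\xi])\,g(v,\bar z)+\frac{6[\xi]^2}{(1+[\xi])\bar z}
\leqslant\frac32g(v,\bar z)+\frac{8\xi^2}{\bar z}.\qedhere
\]
\end{proof}

We call a pair $(u,z)\in\mathring\Delta\times(0,\infty)^K$ \emph{admissible} if $z_k\geqslant\frac38u_k^{-1/2}$ for every $k$.

\section{Plug-in estimation from one batch}\label{sec:estimation}

Suppose that a fixed $u\in\mathring\Delta$ is played for $n$ rounds. The \emph{batch estimate} is
\begin{equation}\label{eq:batch}
\hmu_k=\frac1{nu_k}\sum_{i=1}^n\ind{\mathsf A_i=k}\varphi(\mathsf R_i),\qquad
\hmu(v)=\sum_kv_k\hmu_k\quad(v\in\Delta).
\end{equation}
In particular, $\hmu(u)$ is the plain average of the vectors $\varphi(\mathsf R_i)$. Define
\[
\mathsf e_k=\hmu_k-\mu_k,\qquad \mathsf S=n\sum_ku_k^{3/2}\|\mathsf e_k\|^2 .
\]

\begin{lemma}\label{lem:moments}
We have $\E\mathsf e_k=0$ and
\[
n\E\|\mathsf e_k\|^2\leqslant1/u_k,\qquad n\E\|\hmu(u)-\mu(u)\|^2\leqslant1,\qquad
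\E\mathsf S\leqslant\sqrt K,\qquad\|\mathsf S\|_{L^2}\leqslant4\sqrt K.
\]
\end{lemma}

\begin{proof}
Unbiasedness is clear, and the first two bounds are variance bounds for averages of independent vectors. The third follows from the first and $\sum_k\sqrt{u_k}\leqslant\sqrt K$.

For the last bound, let $\mathsf Y_i=(u_k^{-1/4}\ind{\mathsf A_i=k}\varphi(\mathsf R_i))_k\in\mathcal H^K$ and $\mathsf Z_i=\mathsf Y_i-\E\mathsf Y_i$, so that $n\mathsf S=\|\sum_i\mathsf Z_i\|^2$. Since $\E\|\mathsf Y_i\|^4\leqslant K$, we have $\E\|\mathsf Z_i\|^4\leqslant16K$ and $\E\|\mathsf Z_i\|^2\leqslant\sqrt K$. In the expansion of $\E\|\sum_i\mathsf Z_i\|^4$, every term in which some index occurs exactly once vanishes. Hence
\[
n^2\E\mathsf S^2\leqslant16nK+3n(n-1)K\leqslant16n^2K.\qedhere
\]
\end{proof}

The next bound is uniform in $v$, so it applies to weights computed from the same batch. Its right-hand side does not involve $K$.

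\begin{lemma}\label{lem:uniform}
Let $(u,z)$ be admissible, let $s\geqslant1$, and suppose that $u$ belongs to $V=\{v\in\Delta:D(v,z)\leqslant s/\sqrt K\}$. Then
\[
n\,\E\sup_{v\in V}\|\hmu(v)-\mu(v)\|^2\leqslant400s^2 .
\]
\end{lemma}

\begin{proof}
For $v\in V$ put $d_k=\sqrt{v_k}-\sqrt{u_k}$. By admissibility,
\[
\sum_k\frac{d_k^2}{\sqrt{u_k}}\leqslant\frac83\sum_kz_kd_k^2\leqslant\frac{16}3\big(D(v,z)+D(u,z)\big)\leqslant h,
\qquad\text{where } h=\frac{11s}{\sqrt K}.
\]
Substitute $v_k=u_k+2\sqrt{u_k}\,d_k+d_k^2$ in $\sum_kv_k\mathsf e_k$. Apply Cauchy--Schwarz to the middle sum, and bound the last sum by $h\max_k\sqrt{u_k}\|\mathsf e_k\|$. This gives
\[
\sqrt n\,\|\hmu(v)-\mu(v)\|\leqslant\sqrt n\,\|\hmu(u)-\mu(u)\|+2\sqrt{h\mathsf S}
+h\Big(n\sum_ku_k\|\mathsf e_k\|^2\Big)^{1/2}.
\]
The right-hand side does not depend on $v$. By Lemma~\ref{lem:moments}, its $L^2$ norm is at most $1+2\sqrt{11s}+11s\leqslant20s$.
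\end{proof}

\section{The proximal influence-function algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} runs in \emph{epochs}, each with a budget $M$. An epoch consists of \emph{stages}, and a stage uses two batches. The first batch gives a plug-in model of the utility, from which a proximal step produces new weights $u'$ and a vector $\theta$. By \eqref{eq:IF}, the function $-\langle\theta,\varphi(\cdot)\rangle$ estimates the influence function at $P^{u'}$ up to an additive constant. The second batch evaluates this function on fresh rewards and corrects the dual variable.

\begin{algorithm}[ht]
\caption{Proximal influence-function steps with adaptive batches}\label{alg}
\begin{algorithmic}[1]
\Require number of arms $K$, maps $\varphi$ and $f$
\For{$M=K,2K,4K,\dots$}\Comment{one epoch}
\State $\eta\gets2^{-17}\sqrt K/M$
\State $u\gets\mathbf 1/K$,\quad $z\gets\sqrt K\,\mathbf 1$,\quad $n\gets1$,\quad $s\gets1$,\quad $\mathit{spent}\gets0$
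\While{$\mathit{spent}+s^2\leqslant M$}\Comment{one stage}
\State $\mathit{spent}\gets\mathit{spent}+s^2$
\State Play $u$ for $n$ rounds and form the batch estimate $\hmu$
\State $n'\gets$ the largest integer in $\{1,\dots,2n\}$ with $\eta n'f(\hmu(u))\leqslant1/\sqrt K$\label{line:n}
\State $u'\gets\argmin_{v\in\Delta}\{\eta n'f(\hmu(v))+D(v,z)\}$,\quad $\theta\gets\nabla f(\hmu(u'))$\label{line:prox}
\State Play $u'$ for $n'$ rounds and form the batch estimate $\hmu'$
\For{$k=1,\dots,K$}
\State $\bar z_k\gets\big(z_k+(u'_k)^{-1/2}\big)/2$
\State $\xi_k\gets\eta n'\langle\theta,\hmu'_k-\hmu_k\rangle/(2\bar z_k)$
\State $z'_k\gets\bar z_k(1+[\xi_k])$
\EndFor
\State $s'\gets1+\sqrt K\,D(u',z')$
\State $(u,z,n,s)\gets(u',z',n',s')$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:n} is well defined because $f(\hmu(u))\leqslant1/2$ and $\eta\sqrt K\leqslant2^{-17}$. The objective in line~\ref{line:prox} is strictly convex and has inward slope $-\infty$ at the boundary of $\Delta$. Its minimizer is therefore unique and lies in $\mathring\Delta$, and for some multiplier $\nu\in\mathbb R$,
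\begin{equation}\label{eq:kkt}
(u'_k)^{-1/2}=z_k+\eta n'\langle\theta,\hmu_k\rangle-\nu,\qquad k=1,\dots,K.
\end{equation}
At the start of every stage, $s=1+\sqrt K\,D(u,z)$, and $(u,z)$ is admissible by the initialization and \eqref{eq:elementary}. Since $s\geqslant1$, an epoch has between $1$ and $M$ stages.

Within a given epoch all variables are bounded by deterministic constants, so there are no integrability issues below. This follows by induction over the stages. Bounds on $z$ and $n$ give bounds on $1/u_k$, $\hmu_k$, $\theta$ and $n'$. Then \eqref{eq:kkt} and $\min_k(u'_k)^{-1/2}\leqslant\sqrt K$ bound every $(u'_k)^{-1/2}$, and hence $z'$. From below, $z_k\geqslant3/8$ always holds.

\section{Regret analysis}\label{sec:regret}

Assumption~\ref{ass:smooth} is in force in this section. We analyze one stage, then one epoch, and finally bound the total budget of the epochs that start by time $T$. The potential is
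\[
\Psi(z)=\sum_k\Big(\frac1{z_k}+w^\star_kz_k\Big)=D(w^\star,z)+2\sum_k\sqrt{w_k^\star}.
\]

\begin{lemma}\label{lem:stage}
Condition on the history at the start of a stage. Let $\alpha=\eta s/\sqrt K$, and let $\rho=n'(U^\star-U(u'))$ be the regret of the second batch. Then
\begin{gather}
\E(s')^2\leqslant8+\tfrac78s^2,\label{eq:s-drift}\\
(1-32\alpha)\,\E\Psi(z')+\frac\eta2\,\E\rho\leqslant(1+32\alpha)\Psi(z)+5000\,\eta s^2.\label{eq:psi-drift}
\end{gather}
\end{lemma}

\begin{proof}
Compare the objective in line~\ref{line:prox} at $u'$ and at $u$. By the choice of $n'$,
\[
\eta n'f(\hmu(u'))+D(u',z)\leqslant\frac1{\sqrt K}+D(u,z)=\frac s{\sqrt K}.
\]
Together with \eqref{eq:self}, this shows that for every outcome of the first batch,
\begin{equation}\label{eq:trust}
D(u',z)\leqslant s/\sqrt K,\qquad \eta n'\|\theta\|^2\leqslant2s/\sqrt K .
\end{equation}

We first bound the corrections. Let $\mathsf e_k,\mathsf S$ and $\mathsf e'_k,\mathsf S'$ be the quantities of Section~\ref{sec:estimation} for the two batches. Lemma~\ref{lem:moments} applies to the first batch directly, and to the second conditionally on the first. Since $\hmu'_k-\hmu_k=\mathsf e'_k-\mathsf e_k$ and $n'\leqslant2n$, \eqref{eq:trust} gives
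\[
(\bar z_k\xi_k)^2\leqslant\tfrac12(\eta n')^2\|\theta\|^2\big(\|\mathsf e'_k\|^2+\|\mathsf e_k\|^2\big)
\leqslant\alpha\big(n'\|\mathsf e'_k\|^2+2n\|\mathsf e_k\|^2\big).
\]
Also $1/\bar z_k\leqslant2\sqrt{u'_k}$ and, by admissibility, $1/\bar z_k\leqslant2/z_k\leqslant6\sqrt{u_k}$. Thus, for $p=1,2,3$,
\[
\bar z_k^{\,2-p}\xi_k^2\leqslant\alpha\Big(2^p\,n'(u'_k)^{p/2}\|\mathsf e'_k\|^2+2\cdot6^p\,n\,u_k^{p/2}\|\mathsf e_k\|^2\Big).
\]
Take $p=1$, using the admissibility of $(u,z)$ and $(u',z')$, and then $p=2$. We get
\begin{equation}\label{eq:p12}
\E[\bar z_k\xi_k^2]\leqslant\alpha\big(2\,\E(u'_k)^{-1/2}+12u_k^{-1/2}\big)\leqslant32\alpha(\E z'_k+z_k),
\qquad \E\xi_k^2\leqslant76\alpha .
\end{equation}
The case $p=3$ shows that $\mathsf N=\sum_k\xi_k^2/\bar z_k$ is at most $\alpha(8\mathsf S'+432\mathsf S)$. Therefore
\begin{equation}\label{eq:p3}
\E\mathsf N\leqslant440\,\eta s,\qquad\|\mathsf N\|_{L^2}\leqslant1760\,\eta s.
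\end{equation}

Summing \eqref{eq:contract} over the arms gives
\begin{equation}\label{eq:D-contract}
D(u',z')\leqslant\tfrac34D(u',z)+8\mathsf N.
\end{equation}
Hence $s'\leqslant1+\frac34s+8\sqrt K\,\mathsf N$. Since $8\cdot1760\cdot2^{-17}<1/8$, we obtain $\|s'\|_{L^2}\leqslant1+\frac78s$. By convexity, $(1+\frac78s)^2\leqslant\frac18\cdot8^2+\frac78s^2$, which proves \eqref{eq:s-drift}.

We turn to the potential. By \eqref{eq:kkt} and the definition of $\xi_k$,
\[
z'_k-z_k=\frac{\eta n'}2\langle\theta,\hmu'_k\rangle-\frac\nu2+\bar z_k([\xi_k]-\xi_k).
\]
Insert this in \eqref{eq:three} with $w=w^\star$ and $v=u'$. The multiplier drops out because both vectors lie in $\Delta$. Using \eqref{eq:D-contract} and $|[\xi_k]-\xi_k|\leqslant\xi_k^2$,
\begin{equation}\label{eq:psi-step}
\Psi(z')-\Psi(z)\leqslant8\mathsf N-\frac{\eta n'}2\big\langle\theta,\hmu'(u')-\hmu'(w^\star)\big\rangle
+\sum_k(w^\star_k+u'_k)\bar z_k\xi_k^2 .
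\end{equation}
By \eqref{eq:elementary} and \eqref{eq:trust}, $u'_k\bar z_k\leqslant2/\bar z_k+s/\sqrt K$. So \eqref{eq:p12} yields
\[
\E\sum_ku'_k\bar z_k\xi_k^2\leqslant2\,\E\mathsf N+76\,\eta s^2,\qquad
\E\sum_kw^\star_k\bar z_k\xi_k^2\leqslant32\alpha\big(\E\Psi(z')+\Psi(z)\big).
\]
Given the first batch, $n'$, $u'$ and $\theta$ are fixed and $\hmu'$ is unbiased. Applying \eqref{eq:shift} with $y=\hmu(u')$, we find
\begin{align*}
\E\big[n'\langle\theta,\hmu'(u')-\hmu'(w^\star)\rangle\big]
&=\E\big[n'\langle\theta,\mu(u')-\mu(w^\star)\rangle\big]\\
&\geqslant\E\rho-n\,\E\|\hmu(u')-\mu(u')\|^2\ \geqslant\ \E\rho-400s^2 .
\end{align*}
The last step is Lemma~\ref{lem:uniform}, which covers $u'$ by \eqref{eq:trust}. Now take expectations in \eqref{eq:psi-step}. By \eqref{eq:p3}, the additive errors total at most $4400\,\eta s+76\,\eta s^2+200\,\eta s^2\leqslant5000\,\eta s^2$. This proves \eqref{eq:psi-drift}.
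\end{proof}

However many rounds an epoch lasts, its regret is controlled by its budget.

\begin{proposition}\label{prop:epoch}
Conditionally on the history at its start, a complete epoch with budget $M$ has expected regret at most $2^{22}M$.
\end{proposition}

\begin{proof}
Number the stages $j=1,\dots,\tau$, where $\tau\leqslant M$. Let $z^j,s_j,\alpha_j,\rho_j$ be the quantities of Lemma~\ref{lem:stage} for stage $j$, and let $z^{\tau+1}$ be the final dual vector. Define
\[
\pi_1=1,\qquad\pi_{j+1}=\pi_j\,\frac{1-32\alpha_j}{1+32\alpha_j}\quad(j\leqslant\tau).
\]
The stopping rule gives $\sum_{j\leqslant\tau}s_j\leqslant\sum_{j\leqslant\tau}s_j^2\leqslant M$, so $\sum_{j\leqslant\tau}32\alpha_j\leqslant2^{-12}$. Consequently
\[
\frac12\leqslant\pi_{j+1}\leqslant\frac{\pi_j}{1+32\alpha_j}\leqslant1 .
\]
The event $\{j\leqslant\tau\}$ and the number $\pi_{j+1}$ are determined before stage $j$ draws any reward. Multiplying \eqref{eq:psi-drift} by $\pi_j/(1+32\alpha_j)$ on this event and using $\rho_j\geqslant0$ gives
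\[
\E\Big[\ind{j\leqslant\tau}\Big(\pi_{j+1}\Psi(z^{j+1})-\pi_j\Psi(z^j)+\frac\eta4\rho_j\Big)\Big]
\leqslant5000\,\eta\,\E\big[\ind{j\leqslant\tau}s_j^2\big].
\]
Sum over $j\leqslant M$. Since $\Psi\geqslant0$ and $\Psi(z^1)=2\sqrt K$,
\[
\E\sum_{j\leqslant\tau}\rho_j\leqslant\frac{8\sqrt K}\eta+20000M=(2^{20}+20000)M .
\]
The first batch of stage $1$ is a single round and has regret at most $1/2$. The first batch of stage $j+1$ has the same weights and length as the second batch of stage $j$. The regret of the epoch is therefore at most $\frac12+2\sum_{j\leqslant\tau}\rho_j$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:smooth}, on every instance and for every $T\geqslant1$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T)]\leqslant C\big(\sqrt{\delta^\star KT}+K+\log T\big).
\]
The same bound holds for the expected number of times the weights change in the first $T$ rounds.
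\end{theorem}

\begin{proof}
Let the algorithm run forever, and call an epoch or a stage \emph{started} if its first round is at most $T$. Whether it is started is determined before it draws any reward. Let $M_i=2^iK$, $i=0,\dots,\mathsf I$, be the budgets of the started epochs. Let $\mathsf B=\sum_{i\leqslant\mathsf I}M_i$, and let $\mathsf G$ be the total regret of these epochs when run to completion. Since $\mathsf I<T$, both variables are bounded. By Proposition~\ref{prop:epoch},
\begin{equation}\label{eq:reg-budget}
\E[\Reg(T)]\leqslant\E\mathsf G\leqslant2^{22}\,\E\mathsf B .
\end{equation}
Let $\mathsf J\leqslant\mathsf B$ be the number of started stages. We bound $\mathsf B$ in terms of $\mathsf J$, and then $\mathsf J$ in terms of $\sqrt{\mathsf B}$.

Let $\mathsf X$ be the sum of $(s')^2$ over the started stages. In each epoch the first stage has $s=1$, and each later stage inherits the preceding $s'$. Since $s'\geqslant1$, the sum of $s^2$ over the started stages is at most $\mathsf X$. Summing \eqref{eq:s-drift} gives $\E\mathsf X\leqslant8\,\E\mathsf J+\frac78\E\mathsf X$, that is, $\E\mathsf X\leqslant64\,\E\mathsf J$. If $i<\mathsf I$, all stages of epoch $i$ are started, and its stopping rule gives
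\[
M_i<1+\sum(s')^2\leqslant2\sum(s')^2,
\]
where the sums run over that epoch. Since $\mathsf B=K+2\sum_{i<\mathsf I}M_i$, we conclude that
\begin{equation}\label{eq:budget-stages}
\E\mathsf B\leqslant K+4\,\E\mathsf X\leqslant K+256\,\E\mathsf J .
\end{equation}

Next let $\mathsf L$ be the sum of $nf(\hmu(u))$ over the started stages. In line~\ref{line:n}, either $n'=2n$, or $n'=\lfloor x\rfloor\geqslant x/2$ with $x=1/(\eta\sqrt Kf(\hmu(u)))\geqslant1$. In both cases,
\[
\log_2\frac{2n}{n'}\leqslant4\eta\sqrt K\,nf(\hmu(u))\leqslant\frac KM\,nf(\hmu(u)).
\]
A started stage has $n\leqslant T$, because $n$ is either $1$ or the length of a batch already completed. Thus $n'\leqslant2T$. Put $\lambda=\log_2(2T)$, and sum the last display over the $\mathsf J_i$ started stages of epoch $i$. The left side telescopes, giving $\mathsf J_i\leqslant\lambda+K\mathsf L/M_i$. Since also $\mathsf J_i\leqslant M_i$,
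\[
\mathsf J_i\leqslant\sqrt{\lambda M_i}+\min\{M_i,\,K\mathsf L/M_i\}.
\]
Sum the geometric series over $i$, splitting the second one at $M_i=\sqrt{K\mathsf L}$. This gives
\begin{equation}\label{eq:stages}
\mathsf J\leqslant4\sqrt{\lambda\mathsf B}+4\sqrt{K\mathsf L}.
\end{equation}

By \eqref{eq:descent} and Lemma~\ref{lem:moments}, the conditional mean of $nf(\hmu(u))$ at the start of a stage is at most
\[
nf(\mu(u))+\tfrac12=n\delta^\star+n(U^\star-U(u))+\tfrac12 .
\]
The first batches of the started stages have total length at most $2T$, since all but the last end before round $T$. Their total regret is at most $\mathsf G$. Hence
\begin{equation}\label{eq:loss}
\E\mathsf L\leqslant2\delta^\star T+\E\mathsf G+\E\mathsf J\leqslant2\delta^\star T+2^{23}\,\E\mathsf B .
\end{equation}

Write $\beta=\E\mathsf B$. Combining \eqref{eq:budget-stages}, \eqref{eq:stages} and \eqref{eq:loss} with Jensen's inequality,
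\[
\beta\leqslant K+2^{10}\Big(\sqrt{\lambda\beta}+\sqrt{2\delta^\star KT}+\sqrt{2^{23}K\beta}\Big)
\leqslant\frac\beta2+C\big(K+\lambda+\sqrt{\delta^\star KT}\big).
\]
As $\beta$ is finite, this bounds $\beta$, and \eqref{eq:reg-budget} gives the regret bound. The number of changes of weights is at most $2\mathsf J\leqslant2\mathsf B$.
\end{proof}

The guarantee carries over to the rewards actually collected.

\begin{corollary}\label{cor:empirical}
Let $\mathsf P_T$ be the empirical law of the first $T$ rewards of Algorithm~\ref{alg}. Then
\[
U^\star-\E[\mathfrak U(\mathsf P_T)]\leqslant C\bigg(\sqrt{\frac{\delta^\star K}T}+\frac{K+\log T}T\bigg).
\]
\end{corollary}

\begin{proof}
Let $\mathsf x=T^{-1}\sum_t\varphi(\mathsf R_t)$, $\mathsf y=T^{-1}\sum_t\mu(\mathsf w_t)$ and $\varepsilon=\E[\Reg(T)]/T$. Orthogonality of martingale increments gives $\E\|\mathsf x-\mathsf y\|^2\leqslant1/T$, and convexity gives $\E f(\mathsf y)\leqslant\delta^\star+\varepsilon$. By \eqref{eq:descent}, \eqref{eq:self} and Cauchy--Schwarz,
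\[
\E f(\mathsf x)-\delta^\star\leqslant\varepsilon+\sqrt{\frac{2(\delta^\star+\varepsilon)}T}+\frac1{2T}
\leqslant2\varepsilon+\sqrt{\frac{2\delta^\star}T}+\frac1T .
\]
Now apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Assumption~\ref{ass:smooth} allows $f=0$, so lower bounds need a nondegeneracy condition. Quadratic growth in a single direction is enough.

\begin{assumption}\label{ass:growth}
There are a law $Q$ with $\E_Q[\varphi]=0$, a measurable map $\sigma:\mathcal R\to\{-1,1\}$ with $\E_Q[\sigma]=0$, and a constant $b>0$ such that the laws $dQ_x=(1+x\sigma)\,dQ$ satisfy
\[
\ell(x):=-\mathfrak U(Q_x)\geqslant bx^2,\qquad|x|\leqslant1/2 .
\]
\end{assumption}

Both assumptions are in force in this section, and policies may know $T$. Mixing the laws $Q_x$ averages their parameters. The function $\ell(x)=f(x\,\E_Q[\sigma\varphi])$ is convex and satisfies $0\leqslant\ell(x)\leqslant x^2/2$. For $a\geqslant0$ and $y>0$ with $a+y\leqslant1/2$, it follows that
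\begin{equation}\label{eq:growth}
\ell(a+y)-\ell(a)\geqslant\frac y{a+y}\,\ell(a+y)\geqslant by(a+y).
\end{equation}

\begin{lemma}\label{lem:needle}
Let $a\geqslant0$ and $\varepsilon>0$ satisfy $a+\varepsilon\leqslant1/2$. For every policy and every $T$, there is an instance with $\delta^\star\leqslant a^2/2$ on which
\[
\PP\Big(\Reg(T)\geqslant\frac b{16}\,T\varepsilon(a+\varepsilon)\Big)\geqslant\frac18\exp\Big(-\frac{6\varepsilon^2T}K\Big).
\]
\end{lemma}

\begin{proof}
Let $\PP_0$ be the law of the first $T$ rounds when all arms are $Q_{a+\varepsilon}$. Let $\PP_k$ be the law when arm $k$ is changed to $Q_a$. The latter instance has mismatch $\ell(a)\leqslant a^2/2$. Comparison with the $\chi^2$ divergence gives $\KL(Q_{a+\varepsilon}\|Q_a)\leqslant2\varepsilon^2$. By data processing and the chain rule \citep[Lemma~15.1]{lattimore}, every event $H$ satisfies
\begin{equation}\label{eq:change}
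\PP_0(H)\log\frac1{\PP_k(H)}-\log2\leqslant\KL(\PP_0\|\PP_k)\leqslant2\varepsilon^2\,\E_0\sum_{t=1}^T\mathsf w_{t,k}.
\end{equation}
Choose $k$ with $\E_0\sum_t\mathsf w_{t,k}\leqslant T/K$, and let $H=\{\sum_t\mathsf w_{t,k}\leqslant3T/4\}$. Markov's inequality gives $\PP_0(H)\geqslant1/3$, so $\PP_k(H)\geqslant\frac18e^{-6\varepsilon^2T/K}$.

Under $\PP_k$, the regret of round $t$ is $\ell(a+\mathsf y_t)-\ell(a)$, where $\mathsf y_t=\varepsilon(1-\mathsf w_{t,k})$. On $H$ the average of the $\mathsf y_t$ is at least $\varepsilon/4$. The conclusion follows from \eqref{eq:growth} and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:log}
For every policy and every $T$, some reachable instance has $\E[\Reg(T)]\geqslant\frac b{160}\log(T+1)$.
\end{lemma}

\begin{proof}
For $|x|\leqslant1/4$, let arm $1$ be $Q_{x+1/4}$ and let every other arm be $Q_{x-1/4}$. The mixture in round $t$ is $Q_{x-\mathsf x_t}$, where $\mathsf x_t=(1-2\mathsf w_{t,1})/4$. The instance is therefore reachable, and round $t$ has regret at least $b(x-\mathsf x_t)^2$.

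We regard $\mathsf x_t$ as an estimator of $x$ from $t-1$ rounds. Up to a factor that does not depend on $x$, the likelihood is $\prod_{i<t}(1+(x\pm\frac14)\sigma(\mathsf R_i))$, with signs given by the actions. It is a positive polynomial in $x$. The score is a sum of martingale differences, each with conditional variance $1/(1-(x\pm\frac14)^2)\leqslant2$. Hence the Fisher information satisfies $I(x)\leqslant2(t-1)$.

For such a model and a smooth prior density $p$ vanishing at the ends of the parameter interval, the van Trees inequality \citep{gill} bounds the Bayes mean squared error of every estimator below by $(\int Ip+\int(p')^2/p)^{-1}$. The prior $p(x)=4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$ has $\int(p')^2/p=16\pi^2$. The Bayes regret in round $t$ is thus at least $b/(2(t-1)+16\pi^2)\geqslant b/(160t)$. Summing over $t$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:minimax}
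Under Assumptions~\ref{ass:smooth} and~\ref{ass:growth}, let $K\geqslant2$, $T\geqslant1$ and $\delta\in[0,1]$, and set $\Gamma=\min\{T,\sqrt{\delta KT}+K+\log T\}$. Then
\[
cb\,\Gamma\ \leqslant\ \inf_{\text{\rm policies}}\ \sup_{\text{\rm instances with }\delta^\star\leqslant\delta}\E[\Reg(T)]\ \leqslant\ C\,\Gamma .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\Reg(T)\leqslant T/2$. For the lower bound, apply Lemma~\ref{lem:needle} with $a=\sqrt\delta/4$ and $\varepsilon=\frac14\min\{1,\sqrt{K/T}\}$. Since regret is nonnegative, this gives $cbT$ when $T\leqslant K$, and $cb(K+\sqrt{\delta KT})$ when $T>K$. In the second case, take the larger of this bound and that of Lemma~\ref{lem:log}.
\end{proof}

The next result shows that the additive rate cannot be obtained by summing worst-case bounds for single rounds, or by working on an event of probability $1-1/T$.

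\begin{proposition}\label{prop:obstacles}
Fix any policy.
\begin{enumerate}
\item For each $t\geqslant K$, some reachable instance has $\E[U^\star-U(\mathsf w_t)]\geqslant cbK/t$.
\item For each $T\geqslant1$ and $p\in(0,1/8)$, some reachable instance has
\[
\PP\Big(\Reg(T)\geqslant\frac b{96}\min\Big\{T,\ K\log\frac1{8p}\Big\}\Big)\geqslant p .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, use the instances of Lemma~\ref{lem:needle} with horizon $t$, $a=0$ and $\varepsilon=\frac12\sqrt{K/t}$. Choose $k$ such that
\[
\E_0\Big[\frac1{4t}\sum_{i\leqslant t}\mathsf w_{i,k}+\frac34\mathsf w_{t,k}\Big]\leqslant\frac1K .
\]
The right side of \eqref{eq:change} is then at most $2$, and $\E_0\mathsf w_{t,k}\leqslant2/3$. The event $H=\{\mathsf w_{t,k}\leqslant5/6\}$ has $\PP_0(H)\geqslant1/5$, and hence $\PP_k(H)\geqslant e^{-10}/32$. On $H$, the regret of round $t$ under $\PP_k$ is at least $b\varepsilon^2/36$.

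The second claim is Lemma~\ref{lem:needle} with $a=0$ and $\varepsilon^2=\min\{\frac14,\frac K{6T}\log\frac1{8p}\}$.
\end{proof}

The hard instance in the first claim depends on $t$. Theorem~\ref{thm:upper} shows that, for large $K$, no single instance is that hard for Algorithm~\ref{alg} at all time scales.

\section{Applications}\label{sec:applications}

\subsection{Wasserstein utility}

We rescale the reward interval to $[0,1]$. As in \citet{cc}, the target $Q$ has a density $q\geqslant q_0>0$ on this interval. The arms may be any laws on $[0,1]$, including discrete ones.

\begin{proposition}\label{prop:wasserstein}
The utility $\mathfrak U(P)=-\frac{q_0}2W_2^2(P,Q)$ satisfies Assumption~\ref{ass:smooth}, and it satisfies Assumption~\ref{ass:growth} with $b=q_0^3/32$.
\end{proposition}

\begin{proof}
Extend $Q^{-1}$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. The result is nondecreasing and $1/q_0$-Lipschitz on $\mathbb R$. Take $\mathcal H=L^2[0,1]$ and
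\[
\varphi(r)(x)=\ind{r\leqslant x}-Q(x),\qquad
f(h)=q_0\int_0^1\!\int_0^{h(x)}\big(Q^{-1}(Q(x)+y)-x\big)\,dy\,dx .
\]
Then $\|\varphi(r)\|\leqslant1$ and $\E_P[\varphi]=P-Q$. For each $x$, the map $y\mapsto q_0(Q^{-1}(Q(x)+y)-x)$ is nondecreasing, $1$-Lipschitz and zero at $y=0$. So $f$ is convex and nonnegative, $f(0)=0$, and its gradient $\nabla f(h)(x)=q_0(Q^{-1}(Q(x)+h(x))-x)$ is $1$-Lipschitz.

For $a\in(0,1)$, the conditions $a\leqslant P(x)$ and $P^{-1}(a)\leqslant x$ are equivalent. Fubini's theorem therefore gives, with oriented inner integrals,
\begin{align*}
f(P-Q)&=q_0\int_0^1\!\int_{Q(x)}^{P(x)}\big(Q^{-1}(a)-x\big)\,da\,dx\\
&=q_0\int_0^1\!\int_{P^{-1}(a)}^{Q^{-1}(a)}\big(Q^{-1}(a)-x\big)\,dx\,da
=\frac{q_0}2\int_0^1\big(Q^{-1}(a)-P^{-1}(a)\big)^2da .
\end{align*}
The last integral equals $W_2^2(P,Q)$ \citep[Chapter~2]{santambrogio}. This verifies Assumption~\ref{ass:smooth}.

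Let $r_0$ be the median of $Q$, and let $\sigma$ equal $1$ above $r_0$ and $-1$ elsewhere. The distance $W_2$ dominates the difference of means, so
\[
W_2(Q_x,Q)\geqslant|x|\,\E_Q|\mathsf R-r_0|\geqslant|x|\,q_0\int_0^1|r-r_0|\,dr\geqslant|x|\,q_0/4 .
\]
Hence $\ell(x)\geqslant q_0^3x^2/32$.
\end{proof}

\begin{corollary}\label{cor:wasserstein}
Consider the utility $-W_2^2(\cdot,Q)$, and let $\delta\in[0,1]$. On every instance with $\min_wW_2^2(P^w,Q)\leqslant\delta$, Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T)]\leqslant C\bigg(\sqrt{\frac{\delta KT}{q_0}}+\frac{K+\log T}{q_0}\bigg).
\]
The minimax regret over these instances has order \eqref{eq:rate}, with constants depending only on $q_0$. This remains true if all arms are required to have densities between $q/2$ and $3q/2$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:minimax} with mismatch at most $q_0\delta/2$, and multiply by $2/q_0$. The lower bounds use only arms $Q_x$ with $|x|\leqslant1/2$.
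\end{proof}

\begin{remark}\label{rem:atoms}
Some condition on the target is necessary. If $Q$ is uniform on $\{0,1\}$ and $\sigma(r)=2r-1$, then $W_2^2(Q_x,Q)=|x|/2$. Take $T\geqslant K$, $a=0$ and $\varepsilon=\frac14\sqrt{K/T}$ in the proof of Lemma~\ref{lem:needle}. The bound on $\PP_k(H)$ does not involve the utility, and on $H$ the regret is now at least $T\varepsilon/8$. For this target, reachable instances already force regret $c\sqrt{KT}$.
\end{remark}

\subsection{Kernel utility}

Let $\kappa$ be a measurable positive semidefinite kernel on $\mathcal R$ with $\kappa(r,r)\leqslant1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Write $\kappa_P=\E_P[\kappa(\mathsf R,\cdot)]$. The maximum mean discrepancy is $\mathrm{MMD}(P,Q)=\|\kappa_P-\kappa_Q\|$; see \citet{gretton}.

\begin{proposition}\label{prop:kernel}
For every target $Q$, the utility $\mathfrak U(P)=-\frac18\mathrm{MMD}^2(P,Q)$ satisfies Assumption~\ref{ass:smooth}. If $P\mapsto\kappa_P$ is injective and some set has $Q$-measure $1/2$, it also satisfies Assumption~\ref{ass:growth}.
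\end{proposition}

\begin{proof}
Take $\varphi(r)=(\kappa(r,\cdot)-\kappa_Q)/2$ and $f(h)=\|h\|^2/2$. For the second claim, let $\sigma$ equal $1$ on the given set and $-1$ elsewhere. Then $\ell(x)=\frac18x^2\,\mathrm{MMD}^2(Q_1,Q)$, and the coefficient is positive because $Q_1\neq Q$.
\end{proof}

When $Q$ is a mixture of the arms, Corollary~\ref{cor:empirical} now gives
\[
\E\,\mathrm{MMD}^2(\mathsf P_T,Q)\leqslant C\,\frac{K+\log T}T,
\]
whatever the dimension of the rewards. The general bound of \citet[Theorem~2]{rezaei} for the same quantity has order $\sqrt{K\log T/T}$.

\section{Concluding remarks}\label{sec:conclusion}

We have determined the minimax regret of smooth distribution matching up to constant factors, jointly in the number of arms, the horizon and the mismatch. Each term of \eqref{eq:rate} has its own source in the lower bounds. Finding a useful arm among $K$ costs $K$. Tuning the proportions costs $\log T$. The usual square-root term appears only when the target is out of reach.

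The universal constants in our proof are very large, and the tuning of Algorithm~\ref{alg} was chosen for the analysis. We have not tested it numerically, and it would be useful to know whether a simpler rule that updates in every round attains the same rate. A second question is which targets admit logarithmic Wasserstein regret: Corollary~\ref{cor:wasserstein} and Remark~\ref{rem:atoms} leave open densities that vanish at isolated points, as well as unbounded supports. Finally, our verification of smoothness for $W_2^2$ uses quantile functions and does not extend to rewards in higher dimension.

\end{document}
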